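# The Space Needed to Find the Mode of a Kernel Density Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ points of $\mathbb R^d$ go by once, in an arbitrary order. How much must we remember in order to output a near-maximizer of their Gaussian kernel density estimate (KDE)? Lee, Li, Musco, Phillips and Tai find such a point by keeping a coreset, or by projecting the data and later revisiting it for a mean-shift step. We determine how far the memory of these methods can be reduced.

Assume the mode has density at least $\rho$. For every $d$ and all sufficiently small $\varepsilon$ and $\rho$, finding a $(1-\varepsilon)$-approximate mode in one pass takes
$$\tilde\Theta\left(\frac1\rho\left(\frac{\sqrt d}{\varepsilon}+\frac{d}{\sqrt\varepsilon}\right)\right)$$
bits. When $d\le1/\varepsilon$, this is a factor of about $d$ below the memory of the best known coresets.

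We also show that the second look at the data is needed even for crude approximations. Let $L=\ln(1/\rho)$. For $2\le c\le\sqrt L/15$ and $d\ge1000L^2$, a one-pass $c$-approximation needs $\Omega(d\rho^{-1/(225c^2)}/c^3)$ bits, while $\tilde O(d\rho^{-O(\ln^2L/c^2)}+\rho^{-2})$ bits suffice. The lower bounds are unconditional. The algorithms take quasi-polynomial time.

## 1 Introduction

Let $K(x,y)=e^{-\|x-y\|^2}$. For a multiset $P$ of $n$ points in $\mathbb R^d$, write $\mathcal G_P(x)=\sum_{p\in P}K(x,p)$ and $\overline{\mathcal G}_P=\mathcal G_P/n$. A *mode* is a global maximizer of the kernel density estimate $\overline{\mathcal G}_P$.

The approximation schemes of Lee et al. [11] read $P$ once and then work on a sample whose size does not depend on $n$. In high dimensions they also project this sample. The projected points are cheap to store, but the answer is recovered as a weighted average of the original points, which must therefore be kept or read again. We ask how much of this storage is necessary.

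**Problem Definition.** The points arrive one at a time. The algorithm knows $n$ and $d$, and is promised that $\max_x\overline{\mathcal G}_P(x)\ge\rho$. An *$\varepsilon$-mode* is a point whose density is at least $1-\varepsilon$ times the maximum. A *$c$-approximation* is a point whose density is at least $1/c$ times the maximum. Algorithms are randomized and must succeed with probability $2/3$.

Input coordinates are fixed-point numbers of $\beta\ge\log(nd/\varepsilon\rho)$ bits. A word has $O(\beta)$ bits, and $\tilde O$ hides factors polynomial in $\beta$. Our hard instances have $\beta=O(\log(d/\varepsilon\rho))$. The lower bounds allow unlimited time and free randomness, and charge only for the memory kept between points.

**Known Results.** It is enough to store a coreset that approximates $\overline{\mathcal G}_P$ everywhere to within $O(\varepsilon\rho)$. A random sample of $O(1/\varepsilon^2\rho^2)$ points has this property [12]. Discrepancy methods give $\tilde O(\sqrt d/\varepsilon\rho)$ points, which is nearly optimal for coresets when $d\le1/\varepsilon^2\rho^2$ [15], and such coresets can be maintained in a stream [9]. The resulting memory is
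$$\tilde O\left(\min\left\{\frac{d^{3/2}}{\varepsilon\rho},\ \frac d{\varepsilon^2\rho^2}\right\}\right).$$
With two passes and constant $\varepsilon$, the method of [11] needs only $\tilde O(d+\rho^{-2})$ bits: the first pass stores a projected sample, and the second performs the mean-shift step. Luo, Musco and Widdershoven [13] extend this method to other kernels.

**Related Work.** Data structures for *evaluating* a KDE at a query use random features [16] or discrepancy [6]. Chen et al. [7] prove streaming lower bounds for kernel queries by a reduction from indexing. Zhang [18] studies streaming algorithms for global statistics of a Gaussian KDE. When distinct points are far apart, mode finding becomes the problem of finding the most frequent item, whose space complexity was studied by Bhattacharyya, Dey and Woodruff [5]. We know of no earlier space lower bound for KDE mode finding that reflects its geometry.

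**Our Approach and Result.** A light point next to a heavy cluster has two effects on the peak. It moves the peak, and it changes the height of the peak. Each effect lets us read the coordinates of the light point from an approximate mode, and each gives one term of the following bound (Section 2).

**Theorem 1 (Lower bound).** *Let $d\ge1$, $0<\varepsilon\le10^{-8}$ and $0<\rho\le1/8$. For some $n=O(1/\varepsilon\rho)$, every one-pass algorithm that finds an $\varepsilon$-mode uses $\Omega\big((\sqrt d/\varepsilon+d/\sqrt\varepsilon)/\rho\big)$ bits.*

Any summary that approximates the KDE everywhere needs $\Omega(d/\varepsilon\rho)$ bits (Remark 6), so it cannot match this bound. We instead keep a sample that is too small to be a coreset, and correct its error with random Fourier features [16] that are only pairwise independent, as in [2]. The balance between the two parts resembles the one in Hutch++ [14].

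This summary is accurate at any fixed point, but not at all points at once. We therefore show how to locate the mode with few queries, by combining mean-shift steps with guessed corrections (Section 3). The corrections use the sampling argument behind the approximate Carathéodory theorem [4], which was used to generate candidate centers in [17].

**Theorem 2 (Matching algorithm).** *Let $d\ge1$, $\varepsilon,\rho\in(0,1/2]$ and $\Lambda=\ln(1/\varepsilon\rho)$. An $\varepsilon$-mode can be found in one pass with $O\big(\Lambda^5(\sqrt d/\varepsilon+d/\sqrt\varepsilon)/\rho\big)$ words. The time spent after the pass is $\mathrm{poly}(d,\beta)\,e^{O(\Lambda^4)}$.*

Next we allow a large ratio $c$, and write $L=\ln(1/\rho)$. The center of a suitably scaled simplex on $k$ vertices has about $\sqrt k$ times the density of a vertex; this is the ghost mode of Edelsbrunner, Fasy and Rote [8]. We reveal such a simplex one vertex at a time among many decoys, so that a small memory retains only the last vertex (Section 4).

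**Theorem 3 (Lower bound for large ratios).** *Let $2\le c\le\sqrt L/15$ and $d\ge1000L^2$. For some $n\le1/\rho$, every one-pass $c$-approximation algorithm uses $\Omega\big(d\rho^{-1/(225c^2)}/(c^2\ln^2c)\big)$ bits.*

The exponent $1/c^2$ is nearly correct. The reason is that the mean of any $1/k$ fraction of the weight under the highest peak is already an $O(\sqrt k)$-approximation. We capture such a fraction by guessing thresholds, as is done in streaming submodular maximization [3] (Section 5).

**Theorem 4 (Algorithm for large ratios).** *For $2\le c\le L$, a $c$-approximation can be found in one pass with $\tilde O\big(d\rho^{-O(\ln^2L/c^2)}+\rho^{-2}\big)$ bits and $2^{\mathrm{poly}(\beta)}$ time.*

For example, let $d\ge\rho^{-2}$ and $\beta=O(L)$, and allow $d\cdot\mathrm{poly}(L)$ bits. Two passes then give a $(1-\varepsilon)$-approximation for any constant $\varepsilon$. By Theorems 3 and 4, the best ratio in one pass lies between $\Omega(\sqrt{L/\ln L})$ and $O(\sqrt{L\ln L})$.

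## 2 Lower bound for KDE mode finding via indexing

We use the standard lower bound for indexing.

**Lemma 5 ([10]).** *Alice holds a uniformly random string of $t$ bits and sends one message to Bob. If Bob, given a uniformly random index, guesses that bit with probability at least $0.6$, then the message has $\Omega(t)$ bits.*

**Proof of Theorem 1.** At the cost of a constant factor, assume $d$ is a power of $4$. Let $W\ge100$ be an integer chosen below, and let $B=\lfloor W/2\rho\rfloor-W\ge W/4\rho$.

Alice holds uniformly random unit vectors $v_1,\dots,v_B\in\{\pm1/\sqrt d\}^d$. Fix $2B$ *sites* $z_1,z_1',\dots,z_B,z_B'$ on a line. Alice streams the points $z_a+v_a$ and $z_a'+v_a$ for every $a$, and sends the memory to Bob.

Bob wants the sign of coordinate $i$ of $v_a$. He will add one or two groups of $W$ equal points, each within distance $1$ of a site. Thus $n\le W/\rho$ and the promise holds. We space the sites $O(\sqrt{\ln(n/\varepsilon)})$ apart, so that for every $x$, the points of all sites other than the nearest contribute at most $\varepsilon^2$ to $\mathcal G_P(x)$. If Bob succeeds with probability $0.6$, Lemma 5 gives a bound of $\Omega(Bd)=\Omega(Wd/\rho)$.

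*The position of the peak.* Let $W=\lfloor1/(100\sqrt\varepsilon)\rfloor$. Bob adds $W$ copies of $z_a$. Write $v=v_a$, and let $z_a+y$ be an $\varepsilon$-mode. The site $z_a$ contributes
$$g(y)=WK(y,0)+K(y,v)=g(0)\,e^{-\|y\|^2}\big(1-\theta+\theta e^{2\langle y,v\rangle}\big),\qquad\theta=\frac1{eW+1}.$$
Our choice of $W$ gives $\theta\le0.01$ and $\theta^2\ge300\varepsilon$. By Jensen's inequality, $g(\theta v)\ge g(0)e^{\theta^2}$.

Every point farther than $1$ from $z_a$ has value at most $W/e+1+\varepsilon^2<(1-\varepsilon)W$. Hence $\|y\|\le1$, and
$$g(y)\ge(1-\varepsilon)\max g-\varepsilon^2\ge g(0)e^{\theta^2-3\varepsilon}.$$
For $|t|\le1$ we have $\ln(1-\theta+\theta e^{2t})\le2\theta t+8\theta t^2$. Taking $t=\langle y,v\rangle$ gives
$$2\theta\langle y,v\rangle\ge(1-8\theta)\|y\|^2+\theta^2-3\varepsilon\ge0.92\|y\|^2+0.99\theta^2\ge1.9\,\theta\|y\|.$$
So $y\ne0$ and $\langle y,v\rangle\ge0.95\|y\|$.

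If $y_jv_j\le0$ on a fraction $f$ of the coordinates, then $\langle y,v\rangle\le\sqrt{1-f}\,\|y\|$. Therefore $f<0.1$. Bob answers with the sign of $y_i$. His points do not depend on $i$, so he is right with probability at least $\frac23\cdot0.9=0.6$. This proves the bound $\Omega(d/\sqrt\varepsilon\rho)$.

*The height of the peak.* The other term is larger only when $d\le1/\varepsilon$, so assume this. Let $W=\lfloor1/(100\varepsilon\sqrt d)\rfloor$. Bob adds $W$ copies of $z_a+e_i$ and $W$ copies of $z_a'-e_i$, where $e_i$ is the $i$th basis vector. At one of these sites, Bob's points are at squared distance $s=2-2/\sqrt d$ from Alice's point. At the other, the squared distance is $s'=2+2/\sqrt d$. The desired sign determines which is which.

The two sites have peak heights $h(s)$ and $h(s')$, where
$$h(t)=\max_{0\le\lambda\le1/2}\Big(We^{-\lambda^2t}+e^{-(1-\lambda)^2t}\Big).$$
Indeed, a maximizer lies on the segment between the two locations, in the half nearer the heavier one. Using the optimal $\lambda$ for $s'$ in both expressions gives
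$$h(s)-h(s')\ge e^{-(1-\lambda)^2s}-e^{-(1-\lambda)^2s'}\ge\frac{e^{-4}}{\sqrt d}>\varepsilon(W+1)+\varepsilon^2.$$
A point whose nearest site is not the higher one has value at most $h(s')+\varepsilon^2<(1-\varepsilon)h(s)$. So an $\varepsilon$-mode identifies the higher site, and with it the sign. This proves the bound $\Omega(\sqrt d/\varepsilon\rho)$. ∎

**Remark 6.** Take only the points $z_a+v_a$, with $B=\lfloor1/(100\varepsilon\rho)\rfloor$. A summary that approximates $\overline{\mathcal G}_P$ everywhere within $\varepsilon\rho$ approximates $\mathcal G_P$ within $0.01$. Among the $2^d$ possible positions at site $a$, the one with the largest estimate has kernel value at least $0.97$ with the true position. It therefore has $99\%$ of the correct signs. By Lemma 5, such a summary needs $\Omega(d/\varepsilon\rho)$ bits.

## 3 KDE mode finding via sampling and sketching

Let $C$ be a large constant. We may assume that $\varepsilon$ is below a small constant depending on $C$. Set
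$$N=\left\lceil\frac{C\Lambda}\rho\max\left\{\frac1{\varepsilon\sqrt d},\frac1{\sqrt\varepsilon}\right\}\right\rceil,\qquad s=Nd.$$
Finite precision is treated in Appendix A.

### 3.1 A Sketch for Values and Gradients

Let $f(x)=\sqrt2\cos(\langle\omega,x\rangle+\phi)$, where $\omega\sim\mathcal N(0,2I)$ and $\phi$ is uniform on $[0,2\pi)$. Then $\mathbb E f(x)f(p)=K(x,p)$ [16].

We need $s$ pairwise independent copies $f_1,\dots,f_s$ of $f$. Draw $U,V$ uniformly from $[0,1)^{d+1}$, and obtain $(\omega_j,\phi_j)$ by applying inverse distribution functions to the coordinates of $U+jV\bmod1$. Only $U$ and $V$ are stored.

A *sketch* consists of $U$, $V$, a uniform sample $Q$ of $N$ points of $P$ drawn with replacement, and the numbers
$$r_j=\frac1n\sum_{p\in P}f_j(p)-\frac1N\sum_{p\in Q}f_j(p),\qquad j=1,\dots,s.$$
It is computed in one pass and occupies $O(Nd)$ words. It defines the estimate
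$$\widetilde{\mathcal G}(x)=\overline{\mathcal G}_Q(x)+\frac1s\sum_{j=1}^sr_jf_j(x).$$

**Lemma 7.** *For every fixed $x$,*
$$\mathbb E\big(\widetilde{\mathcal G}(x)-\overline{\mathcal G}_P(x)\big)^2\le\frac4{N^2d},\qquad\mathbb E\big\|\nabla\widetilde{\mathcal G}(x)-\nabla\overline{\mathcal G}_P(x)\big\|^2\le\frac8{N^2}.$$

**Proof.** Given $Q$, the terms $r_jf_j(x)$ are pairwise independent with mean $\overline{\mathcal G}_P(x)-\overline{\mathcal G}_Q(x)$. The same holds for their gradients. So the two errors are at most $\mathbb E[r_1^2f_1(x)^2]/s$ and $\mathbb E[r_1^2\|\nabla f_1(x)\|^2]/s$.

Given $f_1$, the mean of $r_1^2$ over $Q$ is at most $2/N$. Finally, $f_1^2\le2$ and $\|\nabla f_1\|^2\le2\|\omega_1\|^2$, and $\mathbb E\|\omega_1\|^2=2d$. ∎

### 3.2 Algorithm for Searching with Few Queries

Fix a mode $x^*$ and let $g=\overline{\mathcal G}_P(x^*)\ge\rho$. Let $w$ be the distribution on $P$ proportional to $K(x^*,p)$. The next lemma says that a step along the gradient reaches $x^*$ after a correction, and that this correction has small variance under $w$.

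**Lemma 8.** *Let $x=x^*+u$ with $\|u\|\le1$. Put $\lambda_x=e^{\|u\|^2}/2g$ and $\alpha_x(p)=e^{2\langle u,p-x^*\rangle}-1$. Then:*

1. $\overline{\mathcal G}_P(x)\ge ge^{-\|u\|^2}$.
2. $x^*=x+\lambda_x\nabla\overline{\mathcal G}_P(x)-\mathbb E_w[\alpha_x(p)(p-x)]$.
3. $\mathbb E_w\|\alpha_x(p)(p-x)\|^2=O(\Lambda\|u\|^2)$.

*Moreover, $\mathbb E_wp=x^*$, $\ \mathbb E_w\|p-x^*\|^2=O(\Lambda)$ and $\Pr_w[\|p-x^*\|>10\sqrt\Lambda]\le e^{-99\Lambda}$.*

The proof is in Appendix A. The algorithm cannot compute the correction, so it tries all ways of writing it as a short average. Let $T=\lceil C\Lambda^2\rceil$ and $k=\lceil\log_2(4/\varepsilon)\rceil$. A *coefficient* is a multiple of $\varepsilon/\Lambda$ with absolute value at most $e^{2\Lambda}$.

> **Algorithm 1: One-pass $\varepsilon$-mode**
>
> 1. During the pass, keep a uniform sample $Y$ of $\lceil CT(k+1)/\rho\rceil$ points, sketches $\widetilde{\mathcal G}_1,\dots,\widetilde{\mathcal G}_k$, and $O(\Lambda^4)$ further *test sketches*. All of these are independent.
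> 2. After the pass, enumerate all sequences $x_0,\dots,x_k$ in which $x_0$ is an average of $T$ points of $Y$ and
> $$x_t=x_{t-1}+\lambda\nabla\widetilde{\mathcal G}_t(x_{t-1})-\frac1T\sum_{i=1}^T\alpha_i(y_i-x_{t-1}).$$
> The points $y_i\in Y$ and the coefficients $\lambda,\alpha_i$ are chosen anew for each $t$.
> 3. Return the endpoint $x_k$ whose median estimate over the test sketches is largest.

**Proof of Theorem 2.** A sequence is specified by $O(Tk\Lambda)=O(\Lambda^4)$ bits. This gives the time bound and lets us enumerate the sequences one at a time. The sketches dominate the space, and take $O(\Lambda^4Nd)$ words.

We show that some sequence ends near $x^*$. View $Y$ as the start of an infinite uniform sample, and mark each of its points $p$ with probability $K(x^*,p)$. The marked points are independent draws from $w$, and they occur at rate $g\ge\rho$. With probability $0.99$, the first $T(k+1)$ of them all belong to $Y$ and lie within $10\sqrt\Lambda$ of $x^*$. Split these into blocks $0,\dots,k$ of size $T$.

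Let $x_0$ be the mean of block $0$. At step $t$, let the $y_i$ be block $t$, and let $\lambda$ and $\alpha_i$ be the coefficients nearest to $\lambda_{x_{t-1}}$ and $\alpha_{x_{t-1}}(y_i)$. We claim that with probability $1-O(1/C)$, apart from the failure above,
$$\|x_t-x^*\|^2\le\delta_t:=\max\{2^{-t},\varepsilon/4\}\qquad\text{for all }t.$$

For $t=0$ this follows from Markov's inequality, since $\mathbb E\|x_0-x^*\|^2=O(\Lambda/T)$. Suppose it holds for $t-1$. Block $t$ and $\widetilde{\mathcal G}_t$ are independent of $x_{t-1}$. By Lemma 8(2), $x_t-x^*$ is a sum of three errors.

- The gradient error has mean square at most $(2/\rho)^2\cdot8/N^2\le32\varepsilon/(C\Lambda)^2$, by Lemma 7.
- The sampling error in the correction has mean square $O(\Lambda\delta_{t-1}/T)=O(\delta_t/C\Lambda)$, by Lemma 8(3).
- The error from rounding the coefficients is $O(\varepsilon)$ whenever the gradient error is at most $1$. Here we use $\|\nabla\overline{\mathcal G}_P\|\le1$ and $\|y_i-x_{t-1}\|\le10\sqrt\Lambda+1$. The latter also keeps the $\alpha_i$ in the allowed range.

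By Markov's inequality, all three have norm at most $\sqrt{\delta_t}/3$, except with probability $O(1/C\Lambda)$. Summing over the $k=O(\Lambda)$ steps proves the claim. Lemma 8(1) now gives $\overline{\mathcal G}_P(x_k)\ge(1-\varepsilon/4)g$.

The $e^{O(\Lambda^4)}$ endpoints are independent of the test sketches. By Lemma 7, each test sketch is within $\varepsilon\rho/4$ at a given endpoint with probability at least $3/4$. So with probability $0.99$, all the medians are that accurate. The returned point then has density at least $(1-\varepsilon/4)g-\varepsilon\rho/2\ge(1-\varepsilon)g$. ∎

## 4 Lower Bound for Large Ratios

**Proof of Theorem 3.** Set
$$k=\lceil196c^2\rceil\le L,\qquad M=\lfloor\rho^{-1/k}\rfloor\ge2,\qquad\eta=1/\ln k.$$
Choose a dyadic $h>0$ such that $r^2:=h^2d$ lies in $[\frac12\ln k,\frac12\ln k+1]$.

*The stream.* There is a site $z_a$ for each string $a\in[M]^{k-1}$. Choose $\sigma\in[M]^{k-1}$ uniformly. Let $A_j$ be the set of strings that agree with $\sigma$ in their first $j-1$ symbols, and let $A_{k+1}=\emptyset$.

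Each site has a hidden vector $u_a$, uniform in $\{1,\dots,k\}^d$. In round $j=1,\dots,k$, each $a\in A_j$, in lexicographic order, receives the point
$$p_{a,j}=z_a+h(u_a+v_{a,j}),\qquad v_{a,j}\text{ uniform in }\{\pm1\}^d.$$
All choices are independent. We have $n\le2M^{k-1}\le1/\rho$, so the promise holds. Space the sites so that, at any point, all sites but the nearest contribute at most $1$ in total to $\mathcal G_P$.

The site $\sigma$ receives $k$ points, each at distance $r$ from $z_\sigma+hu_\sigma$. Hence
$$\max\mathcal G_P\ge ke^{-r^2}\ge\sqrt k/e>5c.$$

Let $x$ be the output. For $2\le j\le k$, let $E_j$ be the event that
$$\|x-p_{a,i}\|^2\le2r^2(1-\eta)\qquad\text{for some }a\in A_j\setminus A_{j+1}\text{ and some }i<j.$$
In words, $x$ is close to a point that was not the last one of its site. If no $E_j$ occurs, then $\mathcal G_P(x)\le2+ke^{-2r^2(1-\eta)}\le2+e<5$, and the algorithm fails. So $\sum_j\Pr[E_j]\ge2/3$. By averaging, we may assume that the algorithm is deterministic. Suppose it uses $s$ bits.

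*The memory knows little about the survivors.* Fix $j$ and the symbols $\sigma_1,\dots,\sigma_{j-2}$. Let $Z$ be the memory after round $j-1$. The next symbol splits $A_{j-1}$ into $M$ parts. Let $X_t$ consist of the hidden vectors and the first $j-1$ points of all sites in part $t$.

The $X_t$ are independent, so $\sum_tI(Z;X_t)\le H(Z)\le s$. The remaining symbols of $\sigma$ are independent of $Z$ and of the $X_t$. Thus, writing $X=X_{\sigma_{j-1}}$,
$$I(Z;X\mid\sigma)\le s/M.$$

Fix all of $\sigma$. The rest of the stream is generated from $X$ and fresh signs. Let $\Pr'$ denote the experiment in which $Z$ is replaced by an independent copy before round $j$. The Kullback–Leibler divergence of the real experiment from this one is $I(Z;X)$.

*Without this information the algorithm fails.* Fix $a\in A_j\setminus A_{j+1}$ and $i<j$. Under $\Pr'$, the output depends on the data of site $a$ only through $p_{a,j}$.

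Call a coordinate *interior* if $u_a+v_{a,j}$ lies in $\{2,\dots,k-1\}$ there. Each coordinate is interior with probability $1-2/k\ge1-\eta/4$. By Hoeffding's inequality, at least $(1-\eta/2)d$ coordinates are interior, except with probability $e^{-\eta^2d/8}$.

Condition on $p_{a,j}$ and $x$. The interior coordinates of $(p_{a,i}-p_{a,j})/h$ are independent, and equal $-2,0,2$ with probabilities $\frac14,\frac12,\frac14$. Clipping the coordinates of $(x-p_{a,j})/h$ to $[-2,2]$ only decreases the distance to this vector. After clipping, each interior coordinate contributes to the squared distance a variable in $[0,16]$ with mean at least $2$.

A second application of Hoeffding's inequality gives
$$\Pr{}'\big[\|x-p_{a,i}\|^2\le2r^2(1-\eta)\big]\le2e^{-\eta^2d/128}.$$
There are at most $1/\rho$ pairs $(a,i)$, and $d\ge1000L^2$. So $\Pr'[E_j]\le e^{-\eta^2d/256}$.

*Comparing the experiments.* For distributions $\mu,\mu'$ and an event $E$, data processing gives $\mu(E)\ln(1/\mu'(E))\le\mathrm{KL}(\mu\|\mu')+1$. We apply this, average over $\sigma$, and sum over $j$:
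$$\frac23\le\frac{256\,k\ln^2k}d\left(\frac sM+1\right).$$
Since $d\ge1000k\ln^2k$, it follows that $s\ge Md/(1000k\ln^2k)$. Finally, $M\ge\frac12\rho^{-1/(225c^2)}$. ∎

## 5 Algorithm for Large Ratios

If $c$ or $L$ is bounded by a constant, Theorem 4 follows from Theorem 2. So assume both are large.

### 5.1 Sampling and Projection Results We Use

We begin as in [11]. A uniform sample of $N$ points approximates $\overline{\mathcal G}_P$ everywhere within $O(1/\sqrt N)$, with probability $0.99$ [12]. Take $N=\Theta(c^2/\rho^2)$, so that this error is at most $\rho/(100c)$. Let $Q=(p_1,\dots,p_N)$ be the sample in stream order. It is enough to find a $(c/2)$-approximation for $Q$.

Let $\ell=\ln N=\Theta(L)$ and $\gamma=1/\ell$. Let $\Pi$ be a scaled random sign matrix with $m=\Theta(\ell^3)$ rows. With probability $0.99$, it multiplies each squared distance among $Q$ and a mode $x_Q^*$ of $Q$ by a factor in $[1,1+\gamma]$ [1]. We store all the points $q_i=\Pi p_i$. Write
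$$G(x)=\sum_iK(x,q_i),\qquad V=\max G\in[1,N],\qquad w_x(i)=K(x,q_i)/G(x).$$
By convexity of $t^{1+\gamma}$, and since $\mathcal G_Q(x_Q^*)\ge1$,
$$V\ge\sum_iK(x_Q^*,p_i)^{1+\gamma}\ge N^{-\gamma}\mathcal G_Q(x_Q^*)=\max\mathcal G_Q/e.\tag{1}$$

For a distribution $w$ on $[N]$, let $\bar p_w=\sum_iw(i)p_i$, let $\bar q_w=\Pi\bar p_w$, and let $\mathrm{Var}(w)=\sum_iw(i)\|q_i-\bar q_w\|^2$. We have the identity
$$\|\bar p_w-p_j\|^2=\sum_iw(i)\|p_i-p_j\|^2-\tfrac12\sum_{i,i'}w(i)w(i')\|p_i-p_{i'}\|^2.$$
Comparing it with the same identity for the $q_i$ gives $\|\bar p_w-p_j\|^2\le\|\bar q_w-q_j\|^2+\gamma\mathrm{Var}(w)$. Therefore
$$\mathrm{Var}(w)\le2\ell\quad\Longrightarrow\quad\mathcal G_Q(\bar p_w)\ge e^{-2}G(\bar q_w).\tag{2}$$

### 5.2 Algorithm for Tracking Candidates

Let $2\le k\le\ell^2$ be a parameter, and let $T_0=\lceil\ell\ln^2\ell\rceil$. Call $x\in\mathbb R^m$ *good* if it satisfies three conditions:

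- $x$ is within $\sqrt m$ of the convex hull of the $q_i$.
- $G(x)\ge e^{-m}$.
- Every distribution $w$ with $w\le4k\,w_x$ coordinatewise has $\mathrm{Var}(w)\le2\ell$ and $G(\bar q_w)\ge V/(C_1\sqrt k)$.

Here $C_1$ is an absolute constant supplied by the following lemma, which is proved in Appendix A.

**Lemma 9.** *There is an integer $T\in[T_0,2T_0)$ such that a random point with density proportional to $G^T$ is good with probability at least $0.7$.*

Fix in advance a cube of side $2^{O(\beta)}$ that contains all possible $q_i$ and all possible good points. Divide it into equal cells of side $2^{-O(\beta)}$, so small that each $K(\cdot,q_i)$ varies by a factor of at most $e^{1/(2T_0)}$ on a cell. Let $\Gamma$ be the set of cell centers.

The *thresholds* are the $J=O(mk)$ numbers $\tau_j=e^{j/k}$ in $[e^{-m-2},N]$. A point $x\in\Gamma$ *crosses* $\tau$ at time $t$ if
$$\sum_{i<t}K(x,q_i)<\tau\le\sum_{i\le t}K(x,q_i).$$
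Since the $q_i$ are stored, we can enumerate the points that cross at time $t$ while $p_t$ is still available.

> **Algorithm 2: One-pass $c$-approximation**
>
> 1. For each threshold $\tau$, run $S=O(Je^{4T_0/k})$ independent *trackers*.
> 2. A tracker uses reservoir sampling to hold a uniformly random $x\in\Gamma$ among those that have crossed $\tau$. It also holds the crossing time $t$ of $x$ and the running sum $\sum_{i\ge t}K(x,q_i)p_i$. The sum restarts whenever $x$ is replaced.
> 3. At the end, each nonempty tracker defines a distribution $w$, namely $w_x$ conditioned on $i\ge t$, and its sum gives $\bar p_w$.
> 4. Among the trackers with $\mathrm{Var}(w)\le2\ell$, return $\bar p_w$ for the one with the largest $G(\bar q_w)$.

**Proof of Theorem 4.** Take $T$ from Lemma 9, and let $\Sigma=\sum_{x\in\Gamma}G(x)^T$. Call $x\in\Gamma$ *useful* if its cell contains a good point. The function $G^T$ varies by a factor of at most $e$ on a cell. So the useful points contribute at least $0.7e^{-2}\Sigma$ to this sum.

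For some threshold $\tau_j$, the useful points with $\tau_{j+1}\le G(x)<\tau_{j+2}$ therefore contribute $\Omega(\Sigma/J)$. There are $\Omega(\Sigma/(J\tau_{j+2}^T))$ such points. On the other hand, at most $\Sigma/\tau_j^T$ points ever cross $\tau_j$. A tracker for $\tau_j$ thus ends with such a useful point with probability $\Omega(e^{-2T/k}/J)$. With probability $0.99$, one of the $S$ trackers does.

Consider this tracker. The terms from its crossing time onward sum to at least
$$G(x)-\tau_j\ge(1-e^{-1/k})G(x)\ge G(x)/2k.$$
So $w\le2k\,w_x\le4k\,w_{x'}$, where $x'$ is a good point in the cell of $x$. The tracker therefore passes the variance test and has $G(\bar q_w)\ge V/(C_1\sqrt k)$.

By (1) and (2), the output is an $e^3C_1\sqrt k$-approximation for $Q$. Choose $k=(c/2e^3C_1)^2$. The trackers take $\tilde O(de^{4T_0/k})=\tilde O(d\rho^{-O(\ln^2L/c^2)})$ bits. The matrix $\Pi$ and the points $q_i$ take $\tilde O(d+\rho^{-2})$ bits. The time bound follows from $|\Gamma|=2^{O(m\beta)}$. ∎

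## A Technical Proofs

**Proof of Lemma 8.** For every $u\in\mathbb R^d$, expanding the square gives
$$\overline{\mathcal G}_P(x^*+u)=ge^{-\|u\|^2}\,\mathbb E_we^{2\langle u,p-x^*\rangle}.$$
Since $x^*$ is a global maximizer, $\mathbb E_wp=x^*$ and $\mathbb E_we^{2\langle u,p-x^*\rangle}\le e^{\|u\|^2}$. By Jensen's inequality this expectation is also at least $1$, which proves (1).

Next,
$$\nabla\overline{\mathcal G}_P(x)=2ge^{-\|u\|^2}\,\mathbb E_w[(1+\alpha_x(p))(p-x)].$$
Multiplying by $\lambda_x$ and using $\mathbb E_wp=x^*$ proves (2).

Let $R=10\sqrt\Lambda$. Because $w(p)\le K(x^*,p)/(n\rho)$, every nonnegative function $\psi$ satisfies
$$\mathbb E_w\big[\psi(\|p-x^*\|)\,;\ \|p-x^*\|>R\big]\le\rho^{-1}\sup_{t>R}\psi(t)e^{-t^2}.$$
Taking $\psi=1$ and $\psi(t)=t^2$ gives the last two assertions of the lemma.

For (3), the moment bounds above give $\mathbb E_w\alpha_x^2\le e^{4\|u\|^2}-1\le54\|u\|^2$. So the points within $R$ of $x^*$ contribute at most $54(R+1)^2\|u\|^2$. A point at distance $t>R$ has $|\alpha_x(p)|\le2\|u\|te^{2t}$. Taking $\psi(t)=4t^2(t+1)^2e^{4t}$ shows that these points contribute at most $\|u\|^2$. ∎

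**Proof of Lemma 9.** We first show that the random point is a small Gaussian perturbation of a near-mode. We then show that such a perturbation is good.

*Step 1: a near-mode.* For a tuple $(i_1,\dots,i_T)\in[N]^T$, let $y$ be the mean of the points $q_{i_t}$. Give the tuple weight $\exp(-\sum_t\|q_{i_t}-y\|^2)$, and let $Z_T$ be the total weight. Expanding $G(x)^T$ shows that the random point can be generated as $x=y+\xi$, where the tuple is drawn according to its weight and $\xi\sim\mathcal N(0,I/2T)$ is independent.

The mean minimizes the sum of squared distances, so $Z_T\ge V^T$. Appending a point $q$ to a tuple increases its sum of squares by $\frac T{T+1}\|q-y\|^2$. By Hölder's inequality,
$$\frac{Z_{T+1}}{Z_T}=\mathbb E\sum_iK(y,q_i)^{T/(T+1)}\le N^{1/(T+1)}\,\mathbb E\,G(y)^{T/(T+1)}\le N^{1/(T+1)}V.\tag{3}$$
Since $Z_1=N$, this gives $Z_{T_0}\le V^{T_0}N^{1+\ln T_0}$. As $Z_{2T_0}\ge V^{2T_0}$, some $T\in[T_0,2T_0)$ has $Z_{T+1}/Z_T\ge VN^{-(1+\ln T_0)/T_0}$. For this $T$, (3) yields
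$$\mathbb E\,(G(y)/V)^{T/(T+1)}\ge N^{-(2+\ln T_0)/T_0}=1-O(1/\ln\ell).$$
The variable on the left is at most $1$. By Markov's inequality, with probability $0.9$,
$$G(y)\ge Ve^{-a},\qquad a=O(1/\ln\ell)\le1.$$
Fix such a $y$, and let $\mu=\bar q_{w_y}$.

*Step 2: a variational inequality.* Let $H$ denote entropy. For any distribution $w$ and any point $z$, the definition of $w_z$ gives the Gibbs identity
$$\ln G(z)=H(w)-\mathrm{Var}(w)-\|\bar q_w-z\|^2+\mathrm{KL}(w\|w_z).\tag{4}$$
Subtracting the same identity at $y$ gives
$$\ln G(z)\ge\ln G(y)-\mathrm{KL}(w\|w_y)+\|\bar q_w-y\|^2-\|\bar q_w-z\|^2.\tag{5}$$
Taking $w=w_y$ and $z=\mu$ shows that $\|\mu-y\|^2\le a$.

With probability $0.9$ we have $\|\xi\|^2\le5m/T$. In that case $x$ is within $\sqrt m$ of the convex hull, and (5) with $w=w_y$ and $z=x$ gives $\ln G(x)\ge-a-2a-2\|\xi\|^2\ge-m$.

*Step 3: the perturbation changes the weights little.* Let $h_i=2\langle\xi,q_i-\mu\rangle$. The distribution $w_x$ is proportional to $w_ye^h$, and $\mathbb E_{w_y}e^h\ge1$ by Jensen's inequality. Hence $w_x(i)\le w_y(i)e^{h_i}$.

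Put $\theta=1+\ln4k$ and $\kappa=2\theta^2/T=O(1/\ell)$. Since $\mathbb E_{w_y}e^{\|q_i-y\|^2}=N/G(y)\le eN$, Jensen's inequality gives
$$\mathbb E_\xi\,\mathbb E_{w_y}e^{\theta h}=\mathbb E_{w_y}e^{\theta^2\|q_i-\mu\|^2/T}\le e^{\kappa a}\,\mathbb E_{w_y}e^{\kappa\|q_i-y\|^2}\le e^{\kappa a}(eN)^\kappa=O(1).$$
So with probability $0.9$, we have $\ln\mathbb E_{w_y}e^{\theta h}\le C_2$ for an absolute constant $C_2$. Assume this too.

Let $w\le4k\,w_x$ and $\Delta=\mathrm{KL}(w\|w_y)$. Then $\Delta\le\theta-1+\mathbb E_wh$. The Donsker–Varadhan inequality gives $\theta\,\mathbb E_wh\le\Delta+C_2$. Together these imply
$$\Delta\le\theta+\frac{C_2}{\theta-1}=\ln k+O(1).$$

*Step 4: the mean of $w$ has high density.* Let $z=\bar q_w$. Apply (5) once to $w$ and once to $w_y$:
$$\ln G(z)\ge\ln G(y)-\Delta+\|z-y\|^2,$$
$$\ln G(z)\ge\ln G(y)-\|z-y\|^2+2\langle\mu-y,z-y\rangle.$$
The first inequality also shows that $\|z-y\|^2\le\Delta+a$. Averaging the two, and using $a\ln k=O(1)$, we obtain
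$$\ln G(z)\ge\ln V-a-\frac\Delta2-\sqrt{a(\Delta+a)}\ge\ln V-\frac12\ln k-O(1).$$
Finally, (4) at $y$ gives $\mathrm{Var}(w)\le H(w)+\Delta-\ln G(y)\le2\ell$. Thus $x$ is good whenever the three events above occur, which has probability at least $0.7$. ∎

**Finite precision.** Both algorithms choose their sample indices before the pass and store them.

In Algorithm 1, with probability $0.99$, every coordinate of every $U+jV\bmod1$ is at least $2^{-O(\beta)}$ away from $0$ and $1$. On this event, keeping $O(\beta)$ bits of the seeds and of all intermediate numbers changes the sketches and their gradients by at most $(\varepsilon\rho)^{10}$, uniformly on a ball of radius $2^{O(\beta)}$ around the data. We discard sequences that leave this ball. The sequence constructed in the proof stays inside it, and the extra errors are absorbed by the slack in that proof.

In Algorithm 2, we round kernel values down and keep $O(m+\beta)$ bits after the point. Rounding down preserves the upper bound on the number of points that cross a threshold. Since all thresholds are at least $e^{-m-2}$ and $1-e^{-1/k}\ge3/(4k)$, it also preserves the inequality $w\le2k\,w_x$. The remaining rounding errors affect only constant factors.
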